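\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dt}{\delta_t^{+}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Mesh-Uniform Global Decay Estimates for Central Schemes for the Burgers' Equation with Nonlinear Neumann Boundary Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $\theta$-scheme of Singh and Kundu for the Burgers' equation with cubic Neumann boundary feedback. Its convective part conserves energy, and the known decay rates vanish with the viscosity $\nu$. For $\frac12<\theta\le1$, $0\le\nu\le1$ and arbitrarily large data, we prove discrete $L^2$ estimates whose constants are independent of $\nu$, the mesh size $h$ and the time step $k$.

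When the target state is zero, the feedback alone stabilizes the scheme: $\norm{W^n}\le C(t_n^{-1/2}+t_n^{-3/2})+2q^n\norm{W^0}$, with $q<1$. In the time-continuous limit this bound is independent of the data. It holds at $\nu=0$, where there is no interior dissipation, and both exponents are then optimal. The same bound holds, in any dimension, for conforming Galerkin methods that contain the linear functions and use a coercive cubic feedback.

When the target is a positive constant, the inviscid scheme has spurious steady states. For $\nu>0$ and $k\le1$ we prove global exponential decay at a rate of order $\min\{1,\nu/h^2\}$. The prefactor is uniformly bounded if $\nu\ge\min\{h,h^2/\sqrt k\}$. It equals $2$, without this restriction, once the second-order term $h^2\delta_x^2(W^3)$ is added. The augmented scheme is globally exponentially stable, uniformly in $k\le 1$ and as $h\to0$, if and only if $\nu/h^2$ stays bounded below. For $0<\theta\le\frac12$ neither scheme is ever globally exponentially stable.
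\end{abstract}

\section{Introduction}

Let $w_d\ge0$ be a constant state of the Burgers' equation $y_t-\nu y_{xx}+yy_x=0$. With the feedback of Krsti\'c \cite{Kr}, in the form used in \cite{KP,SK}, the deviation $w=y-w_d$ satisfies
\begin{align}
w_t+f(w)_x&=\nu w_{xx},\qquad (x,t)\in(0,1)\times(0,\infty),\label{pde}\\
\nu w_x(0,t)=G_0(w(0,t)),&\qquad \nu w_x(1,t)=-G_1(w(1,t)),\label{bc}
\end{align}
where, for gains $c_0,c_1>0$,
\begin{equation}\label{law}
f(s)=w_ds+\frac{s^2}{2},\qquad G_j(s)=(c_j+w_d)s+\frac{2}{9c_j}s^3,\quad j=0,1.
\end{equation}
For each $\nu>0$ this system is globally exponentially stable in $L^2$ \cite{Kr}; see \cite{BK} for the $H^1$ theory.

Kundu and Pani \cite{KP,KP2} showed that finite elements in space keep this property. Singh and Kundu then introduced a finite difference $\theta$-scheme \cite{SK}, which is our starting point, and a finite element $\theta$-scheme \cite{SK2}, for which they prove exponential decay when $\theta>2-\sqrt2$. All these proofs combine the energy identity with a Poincar\'e inequality. The resulting rates are $O(\nu)$ and give no decay in the limit $\nu\to0$. They leave open whether the discrete system is stabilized by the feedback or only by the viscosity. This matters most when the mesh does not resolve the viscous scale. For the equation itself, viscosity-uniform control results use the comparison principle \cite{GG}. A central scheme has no such principle on these meshes, and it produces dispersive oscillations in place of shocks \cite{GL}.

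The linear theory suggests a negative answer. For the standard conservative discretizations of the wave equation, boundary observability and stabilization are not uniform in the mesh \cite{IZ,TZ}. T\'ebou and Zuazua \cite{TZ} restored uniform decay with a numerical viscosity of order $h^2$. This remedy was developed for abstract linear systems in \cite{EZ}, and for linear conservative systems with nonlinear damping in \cite{APT}. Boundary damping and more general nonlinear models are listed as open directions in \cite{Tr}. For conservation laws, discrete Lyapunov functions are available for first-order dissipative schemes \cite{BH}, and suitable boundary fluxes give energy bounds for high-order schemes \cite{WKN}. Mesh-uniform decay of small solutions of a Korteweg--de Vries discretization is proved in \cite{Liu}. We know of no mesh- and viscosity-uniform decay estimate for large solutions of an energy-conserving discretization of a nonlinear conservation law.

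We obtain such estimates by using the convective term, which the energy method cancels. Our results are in the discrete $L^2$-norm. The first three assume $\frac12<\theta\le1$ and $0\le\nu\le1$.
\begin{itemize}
\item For $w_d=0$, the scheme of \cite{SK} decays algebraically, uniformly in $h$, $k$ and $\nu$, with no filtering and no added viscosity (Theorem \ref{thm:alg}). The data enter only through a term that disappears as $k\to0$. The same holds for Galerkin methods on arbitrary meshes and in any dimension, provided the space contains the linear functions and the cubic feedback is coercive (Theorem \ref{thm:gal}). A quadratic feedback law gives the rate $1/t$ (Theorem \ref{thm:quad}).
\item For $w_d>0$, $\nu>0$ and $k\le1$, every solution decays exponentially at a rate of order $\min\{1,\nu/h^2\}$ (Theorem \ref{thm:exp}). For the scheme of \cite{SK} the prefactor is uniformly bounded when $\nu\ge\min\{h,h^2/\sqrt k\}$, or when $k$ is bounded below. After the term $h^2\delta_x^2(W^3)$ is added, the prefactor is always $2$.
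\item For $w_d>0$, the condition $\nu\gtrsim h^2$ is necessary and sufficient for global exponential stability of the augmented scheme, uniformly in $k\le1$ and as $h\to0$ (Corollary \ref{cor:iff}). The threshold of \cite{TZ} therefore persists for a quasilinear equation and data of any size.
\item For $0<\theta\le\frac12$, which includes the Crank--Nicolson scheme, global exponential stability fails for every $h$ and $k$ (Theorem \ref{thm:theta}).
\end{itemize}

Two known ideas are used. The first is that the first moment of $w$ grows at a rate given by $\int w^2$. This virial identity underlies the background flow method \cite{NST} and the decay results of \cite{MP}. The second is the interaction functional of two conservation laws, as in compensated compactness \cite{Ta} and in \cite{Bo,GP}. Our contribution is to show that the first survives discretization with no loss, that the second survives up to an error controlled by an $O(h^2)$ viscosity, and that the feedback absorbs all the boundary terms of both.

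Unless stated otherwise, $C>0$, $\alpha>0$ and $q\in(0,1)$ denote constants that depend only on $c_0$, $c_1$, $w_d$ and $\theta$. In particular they do not depend on $h$, $k$, $\nu$ or the solution.

Section 2 puts the scheme in flux form. Section 3 contains the decay estimates. Section 4 proves the necessary conditions on $\nu$ and $\theta$, and Section 5 gives two examples on the sharpness of Theorem \ref{thm:alg}.

\section{Fully Discrete Scheme.}

Let $N\ge2$, $h=1/N$, $x_i=ih$, $k>0$ and $t_n=nk$. Throughout, $0\le\nu\le1$, $0<\theta\le1$ and $\sigma\in\{0,1\}$. On the space $H=\mathbb R^{N+1}$ of grid functions we use
\[
(W,V)=\sum_{i=0}^N\omega_iW_iV_i,\qquad \norm W=(W,W)^{1/2},
\]
where $\omega_0=\omega_N=h/2$ and $\omega_i=h$ otherwise. Products of grid functions are pointwise, and $x$ also denotes the grid function $(x_i)$. We write
\[
\dt W^n=\frac{W^{n+1}-W^n}{k},\qquad W^{n+\theta}=\theta W^{n+1}+(1-\theta)W^n .
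\]
A sum without limits runs over the cells $i=1,\dots,N$. For $V\in H$ and each cell, set
\begin{gather*}
u_i=\frac{V_{i-1}+V_i}{2},\qquad d_i=V_i-V_{i-1},\\
a_i=\nu+\sigma h^2\Big(3u_i^2+\frac{d_i^2}{4}\Big),\qquad
S_i=\frac{a_id_i}{h}=\frac\nu h\,d_i+\sigma h\,(V_i^3-V_{i-1}^3).
\end{gather*}
Then
\begin{equation}\label{norm}
\norm V^2=h\sum\Big(u_i^2+\frac{d_i^2}4\Big).
\end{equation}
The numerical fluxes are
\begin{gather*}
F_i=w_du_i+\frac{u_i^2}{2}+\frac{d_i^2}{24}-S_i,\qquad 1\le i\le N,\\
F_0=f(V_0)-G_0(V_0),\qquad F_{N+1}=f(V_N)+G_1(V_N).
\end{gather*}
The scheme is
\begin{equation}\label{scheme}
\dt W^n+A(W^{n+\theta})=0,\qquad A(V)_i=\frac{F_{i+1}-F_i}{\omega_i},\quad 0\le i\le N,
\end{equation}
with $W^0\in H$ arbitrary. Its time-continuous version is
\begin{equation}\label{semi}
W'(t)+A(W(t))=0 .
\end{equation}

\subsection{Consistency.}
We have $\frac12u_i^2+\frac1{24}d_i^2=\frac16(V_{i-1}^2+V_{i-1}V_i+V_i^2)$, which is the energy-conserving flux of \cite{Tad}. At an interior node its contribution to $A(V)_i$ is
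\[
\frac{V_{i-1}+V_i+V_{i+1}}{3}\cdot\frac{V_{i+1}-V_{i-1}}{2h}.
\]
At the end nodes the quadratic terms give $(2V_0+V_1)d_1/(3h)$ and $(2V_N+V_{N-1})d_N/(3h)$. Hence, for $\sigma=0$, \eqref{scheme} is exactly the scheme (2.4) of \cite{SK}. In this form it also makes sense for $\nu=0$.

The choice $\sigma=1$ adds the viscosity $h^2\delta_x^2(W^3)$, where $\delta_x^2$ is the three-point second difference. On smooth functions it changes the truncation error by $O(h^2)$ at interior nodes and by $O(h)$ at the end nodes. These are the orders already present in \cite[Section 2.1]{SK}. The same is true if $\nu$ is replaced by $\max\{\nu,h^2\}$.

\section{Existence and Stability.}

Summation by parts gives, for $V,Z\in H$,
\begin{equation}\label{sbp}
-(A(V),Z)=\sum F_i\,(Z_i-Z_{i-1})+F_0Z_0-F_{N+1}Z_N .
\end{equation}
Define
\[
B_0(s)=sG_0(s)-\frac{w_ds^2}{2}-\frac{s^3}3,\qquad B_1(s)=sG_1(s)+\frac{w_ds^2}{2}+\frac{s^3}3,
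\]
and $B(V)=B_0(V_0)+B_1(V_N)$. Since $\frac13|s|^3\le\frac{c_j}2s^2+\frac1{18c_j}s^4$,
\begin{equation}\label{coer}
B_j(s)\ge\frac{c_j}{2}s^2+\frac1{6c_j}s^4 .
\end{equation}
We begin with a weighted energy identity and a virial inequality.

\begin{lemma}\label{lem:weight}
For $V,\chi\in H$, with $\bar\chi_i=\frac12(\chi_{i-1}+\chi_i)$,
\[
-(A(V),\chi V)=\sum(\chi_i-\chi_{i-1})Q_i-\sum\bar\chi_iS_id_i-\chi_0B_0(V_0)-\chi_NB_1(V_N),
\]
where $Q_i=\big(u_i^2-\frac14d_i^2\big)\big(\frac12w_d+\frac13u_i\big)-S_iu_i$.
\end{lemma}

\begin{proof}
Put $\Psi_i=\frac12w_dV_i^2+\frac16V_i^3$. Substituting $V_i=u_i+\frac12d_i$ and $V_{i-1}=u_i-\frac12d_i$, we find
\[
(F_i+S_i)d_i=\Psi_i-\Psi_{i-1},\qquad F_iu_i-\tfrac12(\Psi_i+\Psi_{i-1})=Q_i .
\]
The discrete product rule then gives
\[
F_i(\chi_iV_i-\chi_{i-1}V_{i-1})=\chi_i\Psi_i-\chi_{i-1}\Psi_{i-1}+(\chi_i-\chi_{i-1})Q_i-\bar\chi_iS_id_i .
\]
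Insert this in \eqref{sbp}, and use $\Psi_0-V_0F_0=B_0(V_0)$ and $V_NF_{N+1}-\Psi_N=B_1(V_N)$.
\end{proof}

\begin{lemma}\label{lem:vir}
For every $V\in H$,
\[
\norm V^2\le36w_d^2-12\,(A(V),x)+C\big(B(V)^{1/2}+B(V)^{3/4}\big).
\]
\end{lemma}

\begin{proof}
Take $Z=x$ in \eqref{sbp}. By \eqref{norm}, $h\sum(\frac12u_i^2+\frac1{24}d_i^2)\ge\frac16\norm V^2$ and $h\sum|u_i|\le\norm V$. Therefore
\begin{equation}\label{vir}
-(A(V),x)=h\sum F_i-F_{N+1}\ge\tfrac16\norm V^2-w_d\norm V-h\sum S_i-F_{N+1}.
\end{equation}
The viscous sum telescopes: $h\sum S_i=\nu(V_N-V_0)+\sigma h^2(V_N^3-V_0^3)$. So the last two terms in \eqref{vir} are bounded by $C(|V_0|+|V_N|+|V_0|^3+|V_N|^3)$. We conclude with \eqref{coer} and $w_d\norm V\le\frac1{12}\norm V^2+3w_d^2$.
\end{proof}

\subsection{Existence.}
Lemma \ref{lem:weight} with $\chi=1$ gives
\begin{equation}\label{mono}
(A(V),V)=\sum S_id_i+B(V)\ge0 .
\end{equation}
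One step of \eqref{scheme} is the equation $V+\theta kA(V)-W^n=0$ for $V=W^{n+\theta}$. Its left side has a nonnegative inner product with $V$ on the sphere $\norm V=1+\norm{W^n}$. Brouwer's theorem therefore gives a solution, as in \cite[Theorem 3.2]{SK}. Uniqueness is not needed: all statements below hold for every solution.

Testing \eqref{scheme} with $V=W^{n+\theta}$ gives
\begin{equation}\label{energy}
\norm{W^n}^2-\norm{W^{n+1}}^2=2kD^n,\qquad
D^n=\big(\theta-\tfrac12\big)k\norm{\dt W^n}^2+\sum S_id_i+B(V).
\end{equation}
For $\theta>\frac12$ the three terms of $D^n$ are nonnegative, so $\norm{W^n}$ is nonincreasing and $\norm V\le\norm{W^n}$. Since $W^{n+1}=V+(1-\theta)k\,\dt W^n$, we then also have
\begin{equation}\label{transfer}
\norm{W^{n+1}}^2\le2\norm{W^{n+\theta}}^2+CkD^n .
\end{equation}

\begin{remark}\label{rem:limit}
Fix $h$, $\nu$, $W^0$ and $\theta>\frac12$. All solutions of \eqref{scheme} stay in a fixed ball, on which $A$ is Lipschitz. As $k\to0$ they converge to the solution of \eqref{semi}, locally uniformly in time. Estimates that are uniform in $k$ thus pass to \eqref{semi}.
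\end{remark}

\subsection{Algebraic Stability Analysis.}
Let $\theta>\frac12$. We measure decay through the time that a solution spends in a dyadic shell,
\[
T(\rho)=k\cdot\#I(\rho),\qquad I(\rho)=\{n\ge0:\ \rho<\norm{W^n}\le2\rho\},\qquad\rho>0 .
\]
By monotonicity, $I(\rho)$ consists of consecutive integers. If $\norm{W^n}>\rho$, then
\begin{equation}\label{count}
t_n\le\sum_{j\ge0:\ 2^j\rho<\norm{W^0}}T(2^j\rho),
\end{equation}
and this sum has at most $\log_2(2\norm{W^0}/\rho)$ terms.

\begin{lemma}\label{lem:shell}
Let $\theta>\frac12$, $\rho>0$, $K_0,K_1,K_2\ge0$ and $s_1,s_2\in[\frac12,1]$. Suppose that a real sequence $\Phi^n$ satisfies, for all $n\in I(\rho)$,
\[
|\Phi^n|\le K_0,\qquad \norm{W^{n+\theta}}^2\le\frac{\rho^2}4+\dt\Phi^n+\sum_{l=1}^2K_l\,(D^n)^{s_l}.
\]
Then
\[
T(\rho)\le C\Big(k+K_0\rho^{-2}+\sum_{l=1}^2K_l^{1/s_l}\rho^{2-2/s_l}\Big).
\]
\end{lemma}

\begin{proof}
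Let $p<r$ belong to $I(\rho)$ and put $T=t_r-t_p$. By \eqref{energy}, $k\sum_{n=p}^{r-1}D^n\le2\rho^2$. Multiply \eqref{transfer} by $k$ and sum over $p\le n<r$. The hypothesis and H\"older's inequality give
\[
T\rho^2\le\frac{T\rho^2}{2}+4K_0+2\sum_{l=1}^2K_lT^{1-s_l}(2\rho^2)^{s_l}+Ck\rho^2 .
\]
One of the last four terms is at least $T\rho^2/8$, and in each case $T$ obeys the stated bound. Finally, $T(\rho)$ exceeds the supremum of these $T$ by at most $k$, and $T(\rho)\le k$ if no such pair exists.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $w_d\ge0$ and $\frac12<\theta\le1$. For all $N\ge2$, $k>0$, $\nu\in[0,1]$ and $\sigma\in\{0,1\}$, every solution of \eqref{scheme} satisfies
\begin{equation}\label{alg}
\norm{W^n}\le\max\big\{12w_d,\ Ct_n^{-1/2},\ Ct_n^{-3/2},\ 2q^n\norm{W^0}\big\},\qquad n\ge1 .
\end{equation}
In particular, for $w_d=0$ every solution of \eqref{semi} satisfies $\norm{W(t)}\le C\max\{t^{-1/2},t^{-3/2}\}$, with $C$ independent of $h$, $\nu$ and the initial data.
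\end{theorem}

\begin{proof}
Let $\rho>0$ satisfy $\rho\ge12w_d$, so that $36w_d^2\le\rho^2/4$. By Lemma \ref{lem:vir}, the hypothesis of Lemma \ref{lem:shell} holds with
\[
\Phi^n=12(W^n,x),\qquad K_0=24\rho,\qquad K_1=K_2=C,\qquad (s_1,s_2)=(\tfrac12,\tfrac34).
\]
Since $\rho^{-1}\le\rho^{-2}+\rho^{-2/3}$, we obtain
\begin{equation}\label{shell1}
T(\rho)\le C\big(k+\rho^{-2}+\rho^{-2/3}\big).
\end{equation}
Suppose that $12w_d<\rho<\norm{W^n}$. Summing two geometric series in \eqref{count} gives
\[
nk\le C\Big(\rho^{-2}+\rho^{-2/3}+k\log\frac{2\norm{W^0}}{\rho}\Big).
\]
One of the three terms on the right is at least $nk/3$. Hence $\rho\le Ct_n^{-1/2}$, or $\rho\le Ct_n^{-3/2}$, or $\rho\le2e^{-n/C}\norm{W^0}$. Letting $\rho$ increase to $\norm{W^n}$ proves \eqref{alg}. The last assertion follows from Remark \ref{rem:limit}, because $q^{t/k}\to0$ as $k\to0$.
\end{proof}

The proof used only two test functions, the solution and $x$. It therefore applies far beyond three-point schemes. Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain with outer normal $\mathbf n$, and let $\mathbf b\in\mathbb R^m\setminus\{0\}$. Let $G(x,s)$ be measurable in $x\in\partial\Omega$ and continuous in $s$. Assume that, for some $K_*>0$,
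\begin{equation}\label{Ghyp}
|G(x,s)|\le K_*(|s|+|s|^3),\qquad
sG(x,s)+(\mathbf b\cdot\mathbf n)\Big(\frac{w_ds^2}2+\frac{s^3}3\Big)\ge\frac{s^2+s^4}{K_*}.
\end{equation}
This covers \eqref{law} when $\Omega=(0,1)$ and $\mathbf b=1$. In general it covers $G=c\,(s+s^3)$ with $c$ large. Given a finite-dimensional space $X\subset W^{1,\infty}(\Omega)$, the Galerkin $\theta$-scheme seeks $W^n\in X$ such that $V=W^{n+\theta}$ satisfies
\begin{equation}\label{gal}
\int_\Omega\big(\varphi\,\dt W^n+\nu\nabla V\cdot\nabla\varphi+\varphi\,\mathbf b\cdot\nabla f(V)\big)+\int_{\partial\Omega}G(x,V)\varphi=0,\qquad\varphi\in X .
\end{equation}

\begin{theorem}\label{thm:gal}
Assume \eqref{Ghyp}, $w_d\ge0$, $\frac12<\theta\le1$ and $0\le\nu\le1$. Suppose that $X$ contains $\psi(x)=\mathbf b\cdot x$. Then \eqref{gal} has solutions for all data. All of them satisfy \eqref{alg} in the norm of $L^2(\Omega)$, with $12w_d$ replaced by $4w_d|\Omega|^{1/2}$. The constants depend only on $\Omega$, $\mathbf b$, $K_*$, $w_d$ and $\theta$, and not on $X$.
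\end{theorem}

\begin{proof}
The choice $\varphi=V$ gives existence, \eqref{energy} and \eqref{transfer} as before. Now $\sum S_id_i$ is replaced by $\nu\norm{\nabla V}^2$, and $B(V)$ by a boundary integral that is at least $K_*^{-1}\int_{\partial\Omega}(V^2+V^4)$. The choice $\varphi=\psi$ and the divergence theorem give
\[
|\mathbf b|^2\int_\Omega f(V)=\dt\int_\Omega\psi W^n+\int_{\partial\Omega}\Big((\mathbf b\cdot\mathbf n)\big(\nu V+\psi f(V)\big)+\psi\,G(x,V)\Big).
\]
The boundary integral is at most $C\big((D^n)^{1/2}+(D^n)^{3/4}\big)$, and $f(s)\ge\frac14s^2-w_d^2$. So Lemma \ref{lem:shell} applies with $\Phi^n=4|\mathbf b|^{-2}\int_\Omega\psi W^n$ whenever $\rho\ge4w_d|\Omega|^{1/2}$. It yields \eqref{shell1}, and the rest of the proof of Theorem \ref{thm:alg} is unchanged.
\end{proof}

We return to the difference scheme. With a feedback that scales like the flux, it decays as fast as the rarefaction wave $x/t$.

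\begin{theorem}\label{thm:quad}
Let $w_d=0$, $\sigma=0$, $\frac12<\theta\le1$ and $0\le\nu\le1$. Replace the feedback in \eqref{law} by $G_0(s)=G_1(s)=c|s|s$, with $c>\frac13$. Then every solution of \eqref{scheme} satisfies
\[
\norm{W^n}\le\max\big\{Ct_n^{-1},\ 2q^n\norm{W^0}\big\},\qquad n\ge1,
\]
where $C$ and $q$ depend only on $c$ and $\theta$.
\end{theorem}

\begin{proof}
Now $B_j(s)\ge(c-\frac13)|s|^3$, and \eqref{vir}--\eqref{transfer} remain valid. For $V=W^{n+\theta}$ we have $|F_{N+1}|\le C(D^n)^{2/3}$ and $|h\sum S_i|\le(\nu D^n)^{1/2}$. So \eqref{vir} and Lemma \ref{lem:shell} give
\[
T(\rho)\le C(k+\rho^{-1}+\nu\rho^{-2}).
\]
If $\nu>0$, the inequality $|V_i|\le|V_0|+\sum_j|d_j|$ also gives
\begin{equation}\label{poin}
\norm V^2\le2V_0^2+\frac2\nu\sum S_id_i .
\end{equation}
Hence $\norm V^2\le C(D^n)^{2/3}+2\nu^{-1}D^n$, and Lemma \ref{lem:shell} with $\Phi^n=0$ gives
\[
T(\rho)\le C(k+\rho^{-1}+\nu^{-1}).
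\]
Use the first bound if $\nu\le\rho$ and the second otherwise. Then $T(\rho)\le C(k+\rho^{-1})$ for all $\rho>0$, and we conclude from \eqref{count} as before.
\end{proof}

\subsection{Exponential Stability Analysis.}
In this subsection $w_d>0$, $\frac12<\theta\le1$, $0<\nu\le1$ and $0<k\le1$. Set
\begin{equation}\label{lamtau}
\mu=\frac{\nu}{h^2},\qquad\lambda=\min\{1,\mu\},\qquad
\tau=\begin{cases}\min\Big\{\dfrac h\nu,\ \Big(\dfrac{h^2}{\nu\sqrt k}\Big)^{2/3}\Big\},&\sigma=0,\\[2mm]0,&\sigma=1.\end{cases}
\end{equation}
In view of \eqref{shell1}, it remains to study the ball of radius $R=24w_d$. Functions in this ball can still have amplitude of order $h^{-1/2}$.

For $W\in H$ define the discrete primitive $U(W)$ and the functional $J$ by
\[
U(W)_i=h\sum_{j=1}^i\frac{W_{j-1}+W_j}{2},\qquad J(W)=\frac12\big(x+\kappa U(W),\,W^2\big),\qquad\kappa=\frac2{w_d}.
\]
The map $U$ is linear and $|U(W)_i|\le\norm W$. Thus $|J(W)|\le C\norm W^2$ when $\norm W\le R$.

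To motivate this choice, take a smooth inviscid solution and ignore boundary terms. The continuous analogue of $J$ then has time derivative
\[
\int\Big(\frac{w_d}2w^2+\frac13w^3+\frac\kappa{12}w^4\Big)\,dx .
\]
The classical weight $x$ produces the first two terms, whose sum changes sign. The weight $\kappa U$ adds the quartic term, which makes the integrand positive at every nonzero amplitude. The next lemma is the discrete version.

\begin{lemma}\label{lem:inter}
Let $\norm{W^n}\le R$ and $V=W^{n+\theta}$. Then
\[
\norm V^2\le\frac{16}{w_d}\,\dt J(W^n)+C(D^n+P^n),\qquad P^n=h\sum d_i^2\,(1+u_i^2+d_i^2).
\]
\end{lemma}

\begin{proof}
Write $Z=\dt W^n=-A(V)$ and $D=D^n$. Since $\norm V\le R$, identity \eqref{norm} gives $h(u_i^2+d_i^2)\le4R^2$, and so $a_i\le C$. Together with \eqref{coer}, this yields
\begin{equation}\label{prelim}
h\sum S_i^2=\sum a_iS_id_i\le CD,\qquad V_j^2+|V_j|^3+V_j^4\le CD,\quad j=0,N .
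\end{equation}

\emph{Step 1: the time difference.} For $\norm Y\le R$,
\[
|J''(Y)(Z,Z)|=\big|(x+\kappa U(Y),Z^2)+2\kappa(U(Z),YZ)\big|\le C\norm Z^2 .
\]
Expand $J$ about $V$ at the points $W^{n+1}=V+(1-\theta)kZ$ and $W^n=V-\theta kZ$. This gives
\begin{equation}\label{taylor}
|\dt J(W^n)-J'(V)Z|\le Ck\norm Z^2\le CD,
\end{equation}
where
\[
J'(V)Z=(Z,\chi V)+\frac\kappa2\big(U(Z),V^2\big),\qquad\chi=x+\kappa U(V).
\]

\emph{Step 2: summation by parts.} We have $|\chi_i|\le C$ and $\chi_i-\chi_{i-1}=h(1+\kappa u_i)$. Lemma \ref{lem:weight} therefore gives
\begin{equation}\label{part1}
(Z,\chi V)\ge h\sum(1+\kappa u_i)Q_i-CD .
\end{equation}
From $\omega_iZ_i=F_i-F_{i+1}$ we get
\[
U(Z)_0=0,\qquad U(Z)_i=F_0-\tfrac12(F_i+F_{i+1})\quad(0<i<N),\qquad U(Z)_N=F_0-F_{N+1}.
\]
Consequently,
\begin{align}
\big(U(Z),V^2\big)={}&-h\sum F_i\Big(u_i^2+\frac{d_i^2}4\Big)+F_0\norm V^2\nonumber\\
&+\frac h2V_0^2(F_1-F_0)+\frac h2V_N^2(F_N-F_{N+1}).\label{part2}
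\end{align}

\emph{Step 3: the boundary terms.} We have $h|F_1+S_1|\le C$, $hV_0^2\le2R^2$ and $|F_0|\le C(|V_0|+|V_0|^3)$. By \eqref{prelim},
\[
hV_0^2|F_1|\le CV_0^2+hS_1^2+V_0^4\le CD,\qquad hV_0^2|F_0|\le C|V_0|^3\le CD .
\]
The last term of \eqref{part2} is bounded in the same way. Moreover,
\[
\frac\kappa2|F_0|\,\norm V^2\le C|V_0|\,\norm V+C|V_0|^3\le\frac{w_d}{16}\norm V^2+CD .
\]
Combining these bounds with \eqref{taylor}--\eqref{part2}, we obtain
\begin{equation}\label{Jlow}
\dt J(W^n)\ge h\sum\Gamma_i-\frac{w_d}{16}\norm V^2-CD,\qquad
\Gamma_i=(1+\kappa u_i)Q_i-\frac\kappa2\Big(u_i^2+\frac{d_i^2}4\Big)F_i .
\end{equation}

\emph{Step 4: positivity.} Drop the index $i$ and use $\kappa w_d=2$. Expanding the products gives
\begin{align*}
\Gamma={}&\frac{w_d}2u^2+\frac{u^3}3+\frac{u^4}{6w_d}
-d^2\Big(\frac{w_d}8+\frac{7u}{12}+\frac{\kappa u^2}{6}+\frac{\kappa d^2}{192}\Big)
-S\Big(u+\frac{\kappa u^2}2-\frac{\kappa d^2}8\Big).
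\end{align*}
Since $\frac13|u|^3\le\frac{w_d}4u^2+\frac1{9w_d}u^4$, the first three terms add up to at least $\frac{w_d}4u^2+\frac1{18w_d}u^4$. Young's inequality applied to the terms containing $S$ now gives
\[
\Gamma\ge\frac{w_d}8\Big(u^2+\frac{d^2}4\Big)-CS^2-Cd^2(1+u^2+d^2).
\]
Sum over the cells and use \eqref{norm} and \eqref{prelim}. We get $h\sum\Gamma_i\ge\frac{w_d}8\norm V^2-C(D+P^n)$, and the lemma follows from \eqref{Jlow}.
\end{proof}

The remainder $P^n$ measures oscillations at the scale of the mesh. We now compare it with the dissipation.

\begin{lemma}\label{lem:P}
If $\norm{W^n}\le R$, then $P^n\le C\big(\lambda^{-1}+\tau\norm{W^n}^{2/3}\big)D^n$.
\end{lemma}

\begin{proof}
Keep the notation $V$, $Z$, $D$, and put $\eta=(h\sum d_i^2)^{1/2}$. We have
\[
\sum S_id_i=h\sum d_i^2\Big(\mu+\sigma\Big(3u_i^2+\frac{d_i^2}4\Big)\Big)\le D .
\]
Thus $\eta^2\le D/\mu$. If $\sigma=1$, then $P^n\le(\mu^{-1}+4)D$, which is the claim.

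Let $\sigma=0$ and $M=\max_i(u_i^2+d_i^2)$, so that $P^n\le(1+M)\eta^2$. By \eqref{norm}, $M\le4\norm V^2/h$. Since $\norm V\le R$, it follows that
\begin{equation}\label{P1}
P^n\le C\Big(\mu^{-1}+\frac h\nu\norm V^{2/3}\Big)D .
\end{equation}
If $\nu\ge h$, this gives $P^n\le C\lambda^{-1}D$, which suffices.

Suppose now that $\nu<h$, so that $|S_i|\le|d_i|$. For $1\le i\le N$ we then have
\[
u_i^2+d_i^2\le C(1+|F_i|),\qquad h\sum_j|F_j|\le C .
\]
The scheme and the Cauchy--Schwarz inequality give $|F_i-F_j|\le(h|i-j|)^{1/2}\norm Z$ for $1\le i,j\le N$. For $\ell\in(0,1]$, at least $\ell/h$ cells $j$ satisfy $h|i-j|\le\ell$. Averaging over them yields
\[
|F_i|\le\frac C\ell+\ell^{1/2}\norm Z .
\]
The choice $\ell=(1+\norm Z)^{-2/3}$ gives $M\le C(1+\norm Z^{2/3})$. Finally, $\eta\le2\norm V$ and $\norm Z^2\le CD/k$, so
\begin{equation}\label{P2}
P^n\le C\big(\eta^2+\norm V^{2/3}\norm Z^{2/3}\eta^{4/3}\big)\le C\big(\mu^{-1}+k^{-1/3}\mu^{-2/3}\norm V^{2/3}\big)D .
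\end{equation}
Take the better of \eqref{P1} and \eqref{P2}, and use $\norm V\le\norm{W^n}$.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $w_d>0$, $\frac12<\theta\le1$, $N\ge2$, $0<\nu\le1$ and $0<k\le1$. With $\lambda$ and $\tau$ as in \eqref{lamtau}, every solution of \eqref{scheme} satisfies
\begin{align}
\norm{W^n}&\le Ke^{-\alpha\lambda t_n}\norm{W^0},&&n\ge0,\label{exp1}\\
\norm{W^n}&\le CK\big(1+q^{1/k}\norm{W^0}\big)e^{-\alpha\lambda t_n},&&t_n\ge1,\label{exp2}
\end{align}
where $K=2e^{C\lambda\tau}$. In particular:
\begin{enumerate}
\item[(1)] if $\sigma=1$, then $K=2$;
\item[(2)] if $\sigma=0$, then $K\le2\exp(Ck^{-1/3})$, and $K\le C$ whenever $\nu\ge\min\{h,h^2/\sqrt k\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\rho\ge12w_d$, estimate \eqref{shell1} gives $T(\rho)\le C\le C\lambda^{-1}$. For $\rho<12w_d$ and $n\in I(\rho)$ we have $\norm{W^n}\le R$. By Lemmas \ref{lem:inter} and \ref{lem:P}, Lemma \ref{lem:shell} then applies with
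\[
\Phi^n=\frac{16}{w_d}J(W^n),\qquad K_0=C\rho^2,\qquad K_1=C(\lambda^{-1}+\tau\rho^{2/3}),\qquad s_1=1,\qquad K_2=0 .
\]
It gives $T(\rho)\le C(\lambda^{-1}+\tau\rho^{2/3})$.

Now let $0<\rho<\norm{W^n}$. The sum of $(2^j\rho)^{2/3}$ over those $j$ with $2^j\rho<12w_d$ is at most $C$. Hence \eqref{count} yields
\[
t_n\le C\tau+\frac C\lambda\log\frac{2\norm{W^0}}\rho .
\]
Solving for $\rho$ and letting $\rho$ increase to $\norm{W^n}$ proves \eqref{exp1}.

For \eqref{exp2}, let $p=\lceil1/k\rceil$, so that $1\le t_p\le2$. Theorem \ref{thm:alg} gives $\norm{W^p}\le C(1+q^{1/k}\norm{W^0})$, and we apply \eqref{exp1} starting from step $p$.

Assertion (1) holds because $\tau=0$. For (2), note that $\lambda\tau\le\lambda\mu^{-2/3}k^{-1/3}\le k^{-1/3}$, and that $\tau\le1$ under the stated condition on $\nu$.
\end{proof}

\begin{remark}
For the scheme of \cite{SK} with $k=h$, the rate and the prefactor are both uniform as soon as $\nu\ge h^{3/2}$. The cell P\'eclet number $w_dh/\nu$ may therefore tend to infinity. For a physical viscosity $\nu_0\in[0,1]$, the choices $\sigma=1$ and $\nu=\max\{\nu_0,h^2\}$ preserve the orders of the truncation error. They give $\norm{W^n}\le2e^{-\alpha t_n}\norm{W^0}$ on every mesh, for all $k\le1$ and all data.
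\end{remark}

\section{Optimality analysis.}

We first show that, for $w_d>0$, a viscosity of order $h^2$ is necessary. As for the wave equation \cite{IZ,TZ}, the obstruction is a mode with vanishing group velocity. Here its wavelength is close to $4h$.

\begin{theorem}\label{thm:eig}
There is an absolute constant $h_0>0$ with the following property. Let $w_d>0$, $h\le h_0$, $0\le\nu<w_dh/2$ and $\sigma\in\{0,1\}$. Suppose that, for some $K$, all sufficiently small solutions of \eqref{semi} satisfy $\norm{W(t)}\le Ke^{-\beta t}\norm{W(0)}$ for $t\ge0$. Then
\[
\beta\le\frac{2\nu}{h^2}+Ch^2 .
\]
\end{theorem}

\begin{proof}
Let $L=A'(0)$. Differentiating the flow at $0$ gives $\norm{e^{-tL}}\le Ke^{-\beta t}$, so every eigenvalue of $L$ has real part at least $\beta$. Put
\[
\mu=\frac\nu{h^2},\qquad\gamma_\pm=\frac{w_d}{2h}\pm\mu>0,\qquad\gamma=\sqrt{\gamma_+\gamma_-},\qquad p_0=\frac{2c_0+w_d}h,\qquad p_1=\frac{2c_1+3w_d}h .
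\]
The first, interior and last components of $(L-2\mu)Y$ are
\[
p_0Y_0+2\gamma_-Y_1,\qquad\gamma_-Y_{j+1}-\gamma_+Y_{j-1},\qquad p_1Y_N-2\gamma_+Y_{N-1}.
\]
Under the similarity $Y_j=\ii^j(\gamma_+/\gamma_-)^{j/2}Z_j$ they become
\[
p_0Z_0+2\ii\gamma Z_1,\qquad\ii\gamma(Z_{j+1}+Z_{j-1}),\qquad p_1Z_N+2\ii\gamma Z_{N-1}.
\]
For small $\xi\in\mathbb C$ and $l=0,1$, define
\[
\phi_l(\xi)=-\ii\operatorname{artanh}\Big(\frac{2\gamma}{p_l}\sin\xi\Big),\qquad\text{so that}\qquad p_l\sin\phi_l+2\ii\gamma\sin\xi\cos\phi_l=0 .
\]
Since $0<2\gamma/p_l<1$, we have $|\phi_l|\le8h$ on the disc $|\xi|\le4h$, provided $h_0$ is small. The map $\xi\mapsto h(\pi-\phi_0(\xi)-\phi_1(\xi))$ then sends this disc into itself. By Brouwer's theorem it has a fixed point $\xi$, and $|\xi-\pi h|\le16h^2$.

For this $\xi$ set
\[
Z_j=\sin(j\xi+\phi_0)=\sin\big((N-j)\xi+\phi_1\big).
\]
This vector is nonzero because $\xi\notin\pi\mathbb Z$. The addition formulas and the equations for $\phi_l$ show that it is an eigenvector with eigenvalue $2\ii\gamma\cos\xi$. Since $2\gamma\le w_d/h$, the corresponding eigenvalue of $L$ has real part
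\[
2\mu+2\gamma\sin(\operatorname{Re}\xi)\sinh(\operatorname{Im}\xi)\le2\mu+Ch^2 .\qedhere
\]
\end{proof}

For fixed $h$ and $\nu$, the prefactor in Theorem \ref{thm:exp} stays bounded as $k\to0$, so \eqref{exp1} passes to \eqref{semi}. For small $h$ and $h^4\le\nu\le h^2$, the $k$-independent rate $\alpha\lambda$ is therefore optimal up to a constant factor.

\begin{corollary}\label{cor:iff}
Let $w_d>0$, $\frac12<\theta\le1$ and $\sigma=1$. Consider meshes $h_j\to0$ with viscosities $\nu_j\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(1)] There exist $K,\beta>0$ such that $\norm{W^n}\le Ke^{-\beta t_n}\norm{W^0}$ for all $j$, all $k\in(0,1]$, all $n$ and all solutions of \eqref{scheme}.
\item[(2)] $\inf_j\nu_j/h_j^2>0$.
\end{enumerate}
The implication from (1) to (2) also holds for $\sigma=0$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:exp} shows that (2) implies (1). If (2) fails, then $\nu_j/h_j^2\to0$ along a subsequence. By Remark \ref{rem:limit}, an estimate as in (1) passes to \eqref{semi}. Theorem \ref{thm:eig} applies far along the subsequence and forces $\beta\le0$.
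\end{proof}

The virial inequality also determines the admissible values of $\theta$. We call the scheme globally exponentially stable if $\norm{W^n}\le Ke^{-\beta t_n}\norm{W^0}$ for all solutions, where $K,\beta>0$ may now depend on $h$, $k$ and $\nu$.

\begin{theorem}\label{thm:theta}
Fix $w_d\ge0$, $h$, $k$, $\nu\in[0,1]$, $\sigma\in\{0,1\}$ and $\theta\in(0,1]$. Uniformly over all solutions of \eqref{scheme},
\begin{equation}\label{ratio}
\frac{\norm{W^1}}{\norm{W^0}}\longrightarrow\frac{1-\theta}\theta\qquad\text{as }\norm{W^0}\to\infty .
\end{equation}
If $\theta\le\frac12$, the scheme is not globally exponentially stable. If $\theta>\frac12$ and $\nu>0$, it is.
\end{theorem}

\begin{proof}
Let $V=W^{0+\theta}$, so that $V+\theta kA(V)=W^0$. By \eqref{mono},
\[
\norm V\le\norm{W^0},\qquad\theta kB(V)\le\norm{W^0}^2,\qquad\theta k\norm{A(V)}\le2\norm{W^0}.
\]
Lemma \ref{lem:vir} then gives $\norm V^2\le C_k(1+\norm{W^0}^{3/2})$, where $C_k$ also depends on $k$. Since $\theta W^1=V-(1-\theta)W^0$, this proves \eqref{ratio}.

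For $\theta\le\frac12$ we can iterate \eqref{ratio}. For each fixed $n$, the ratio $\norm{W^n}/\norm{W^0}$ tends to $((1-\theta)/\theta)^n\ge1$. This rules out global exponential stability.

For $\theta>\frac12$ and $\nu>0$, estimates \eqref{poin}, \eqref{coer} and \eqref{transfer} give $\norm{W^{n+1}}^2\le C(\nu^{-1}+k)D^n$. By \eqref{energy}, the norm then decreases by a fixed factor at each step.
\end{proof}

\begin{remark}
The exponential estimate of \cite[Lemma 3.4]{SK} is stated for $\theta\ge\frac12$, under the convention that generic constants may depend on $\norm{W^n}_\infty$. Apply \eqref{ratio} to large data that vanish at both end nodes. It shows that, at $\theta=\frac12$, the constants of such an estimate cannot be independent of the solution.
\end{remark}

\section{Examples.}

By \eqref{ratio}, the geometric term in \eqref{alg} is needed when $\theta<1$. The following examples show that the other three terms are needed as well.

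\begin{example}[Spurious steady states]
Let $w_d>0$ and $\nu=\sigma=0$. Let $W$ take only the values $0$ and $-3w_d$, with $W_0=W_N=0$ and no two adjacent nonzero entries. In a cell with values $0$ and $-3w_d$ the flux is $-\frac32w_d^2+\frac96w_d^2=0$, and all other fluxes vanish too. So $W$ is a steady state of \eqref{scheme} and \eqref{semi}, whatever feedback functions with $G_0(0)=G_1(0)=0$ are used. For even $N$, the state with $-3w_d$ at every odd node has norm $3w_d/\sqrt2$. The term $12w_d$ in \eqref{alg} is thus sharp up to its numerical factor.
\end{example}

\begin{example}[The exponents $\frac12$ and $\frac32$]
Let $w_d=\nu=\sigma=0$ and fix $h$. Take a solution of \eqref{semi} with $W_0(0)=W_N(0)=0$ and $\norm{W(0)}=\rho$. The equation at the first node gives
\[
\frac h4\,(W_0^2)'+B_0(W_0)=-\frac16W_0W_1(W_0+W_1).
\]
Since $W_0^2$ and $W_1^2$ are at most $2\rho^2/h$, the right side is at most $\rho^2|W_0|/h$. By \eqref{coer} and Young's inequality, this is at most $\frac12B_0(W_0)+C_h\min\{\rho^4,\rho^{8/3}\}$, where $C_h$ depends on $h$. The last node is treated in the same way. Integrating in time and using \eqref{mono}, we obtain
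\[
\rho^2-\norm{W(t)}^2=2\int_0^tB(W(s))\,ds\le C_h\,t\,\min\{\rho^4,\rho^{8/3}\}.
\]
Given $t>0$, choose $\rho$ so that $C_ht\min\{\rho^2,\rho^{2/3}\}=\frac34$. Then $\norm{W(t)}\ge\rho/2$. Together with Theorem \ref{thm:alg}, this shows that
\[
c_h\max\{t^{-1/2},t^{-3/2}\}\le\sup_{W(0)\in H}\norm{W(t)}\le C\max\{t^{-1/2},t^{-3/2}\},\qquad t>0 .
\]
The constant $c_h>0$ may depend on the mesh, while $C$ does not.
\end{example}

\textbf{Concluding Remarks:} For $\theta>\frac12$ and the zero target, boundary feedback stabilizes an energy-conserving discretization of the Burgers' equation uniformly in the mesh, with no help from viscosity. The mechanism is nonlinear: for $\nu=w_d=0$, the scheme linearized at zero leaves every interior value unchanged. For a positive target, a viscosity of order $h^2$ is necessary for exponential decay that is uniform in $h$ and $k$, and the viscosity $h^2\delta_x^2(W+W^3)$ is sufficient for all data.

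One question is not settled here. For the unmodified scheme with $h^2\le\nu\ll\min\{h,h^2/\sqrt k\}$, Theorem \ref{thm:exp} gives a uniform rate but not a uniform prefactor. We do not know whether the cubic viscosity is really needed in that range.

\end{document}
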